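# Estimating Markov Networks from Samples Selected on Their Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ℓ₁-penalized pseudo-likelihood estimation of a binary Markov network when observations are kept or discarded according to their sum, and the selection is then ignored. Consider a network with $p$ nodes, bounded degrees and parameters, and cutwidth $w$. For any log-concave selection rule, we show that the interactions are estimated from $n$ retained observations at rate $\sqrt{(\log p)/n}+\sqrt{w/p}$. No incoherence or correlation decay is needed, and the retained fraction may be exponentially small. The second term cannot be improved; on the periodic square lattice it is of order $p^{-1/4}$. Conversely, every bounded-degree graph of linear cutwidth carries a model for which the estimates are inconsistent under all choices of the tuning parameter. Thus selection by a fixed window can be ignored exactly when the graph contains no expander of linear size.

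KEY WORDS: Berkson's bias, Cutwidth, Equivalence of ensembles, Expander, Ising model, Pseudo-likelihood.

## 1 Introduction

Binary Markov networks are often fitted to data that have been screened by their total. Clinical studies, for example, enroll subjects whose symptom count exceeds a threshold. Another instance appears in Guo et al. (2010), who proposed the joint structure estimation method (JOSE) and applied it to the US Senate. Before fitting, they removed every roll call whose share of "yes" votes lay outside $[0.3,0.7]$, which left 387 of 645. Such a filter couples all the variables, so the retained data no longer follow the model being fitted. We ask for which networks this matters.

In psychometrics the effect is known as Berkson's bias. It was studied by simulation in de Ron et al. (2021) and discussed by Haslbeck et al. (2022), and Boot et al. (2025) proposed a correction. The literature on truncated samples gives guarantees for estimators that make use of the truncation set, for product distributions (Fotakis et al., 2020) and for the temperature of an Ising model (Chauhan and Panageas, 2025). The closest result for an uncorrected estimator is that of Jayakumar et al. (2024), who showed that pseudo-likelihood succeeds on metastable distributions, whose single-site conditional laws are close to the true ones on average. A filter on the sum can change these conditional laws by a constant amount, so that result does not cover it.

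In statistical mechanics, comparing a model conditioned on its sum with an unconditioned one is the problem of equivalence of ensembles (Georgii, 1979). Its connection with concavity of the entropy is reviewed by Touchette (2015). Limit theorems are available for translation-invariant lattice models (Deuschel et al., 1991), and rates are available under a mixing condition (Cancrini and Martinelli, 2000). More recently, Gheissari et al. (2025) treated random regular graphs up to the reconstruction threshold. Structure estimation calls for a different kind of statement, one that holds at every node and for arbitrary interactions of either sign.

We prove such a statement at all temperatures, with an error controlled by the cutwidth of the graph. Locally, selection acts like a common shift of the main effects. Since main effects are not penalized, both JOSE and the neighborhood selection method of Ravikumar et al. (2010) absorb this shift. We also prove a converse on every bounded-degree graph of linear cutwidth, and a matching lower bound for the rate. We know of no earlier characterization of the graphs on which selection can be ignored.

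Section 2 defines the model and the estimators, and Section 3 states the results. Section 4 applies them to standard networks, and Section 5 describes their limits. All proofs are in the Appendices.

## 2 Methodology

### 2.1 Problem Setup and Selection on the Sum

Let $\Theta^0$ be a symmetric $p\times p$ matrix. The Ising model on $\{0,1\}^p$ is

$$\mu(x)\propto e^{H(x)},\qquad H(x)=\sum_j\theta^0_{jj}x_j+\sum_{j<k}\theta^0_{jk}x_jx_k .$$

Its graph $G$ has an edge $j\sim k$ whenever $j\ne k$ and $\theta^0_{jk}\neq0$. Write

$$\eta_j(x)=\theta^0_{jj}+\sum_{k\ne j}\theta^0_{jk}x_k,\qquad \sigma(u)=\frac1{1+e^{-u}},$$

so that $\sigma(\eta_j)$ is the conditional probability under $\mu$ that $X_j=1$, given the other variables.

Let $S(x)=\sum_jx_j$. An observation is retained with probability $W(S(x))$, and we see $n$ independent observations from

$$\nu(x)\propto W(S(x))\,\mu(x).$$

The *window* $[a,b]$ is the rule $W(s)=\mathbf 1\{ap\le s\le bp\}$. Expectations under $\nu$ are written $\mathrm E$, and sample averages $\widehat{\mathrm E}$.

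The two laws can be very different. Take independent variables with mean $0.8$ and the window $[0.3,0.7]$. The retained fraction is exponentially small in $p$. Moreover, a constant proportion of the retained observations have $S=\lfloor0.7p\rfloor$, and in these every zero coordinate is determined by the others.

### 2.2 The Uncorrected Estimators

For $\vartheta\in\mathbb R^p$, define the penalized logistic loss at node $j$ by

$$F_j(\vartheta)=\widehat{\mathrm E}\Big[\log\Big\{1+\exp\Big(\vartheta_j+\sum_{k\ne j}\vartheta_kX_k\Big)\Big\}-X_j\Big(\vartheta_j+\sum_{k\ne j}\vartheta_kX_k\Big)\Big]+\lambda\sum_{k\ne j}|\vartheta_k| .$$

JOSE minimizes $\sum_jF_j(\theta_j)$ over symmetric matrices with rows $\theta_j$. Neighborhood selection (NS) minimizes the same sum without the symmetry constraint. Neither method uses $W$.

Let $\widehat\Theta$ be any minimizer for either method. Let $\Delta$ be $\widehat\Theta-\Theta^0$ with its diagonal set to zero, and let $\|\Delta\|_1=\sum_{j\ne k}|\Delta_{jk}|$. Denote the fitted linear predictors by $\widehat\eta_j$ and the residuals by $\widehat r_j=X_j-\sigma(\widehat\eta_j)$. For both methods the optimality conditions imply

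$$\widehat{\mathrm E}\,\widehat r_j=0,\qquad \widehat{\mathrm E}(\widehat r_jX_k+\widehat r_kX_j)=\lambda(z_{jk}+z_{kj})\quad(j\ne k),\tag{1}$$

where $|z_{jk}|\le1$, and $z_{jk}=\operatorname{sgn}\widehat\theta_{jk}$ if $\widehat\theta_{jk}\ne0$.

## 3 Theoretical Properties

The *cutwidth* $w=w(G)$ is the least integer $w\ge1$ for which the nodes can be ordered so that at most $w$ edges leave each initial segment. A graph is an *$h$-expander* if at least $h|A|$ edges leave every set $A$ containing at most half of its nodes. We use two conditions.

**(A) Boundedness:** $G$ has maximum degree at most $d$, and $|\theta^0_{jk}|\le B$ for all $j,k$.

**(B) Log-concave selection:** $W(s)W(s')\le W(s+k)W(s'-k)$ whenever $0\le k\le s'-s$. In addition, for a constant $\kappa>0$,
$$\nu\{\kappa p\le S\le(1-\kappa)p\}\ge1-p^{-1/2}.$$

The first part of (B) allows windows, one-sided thresholds, conditioning on a single value of $S$, and logistic or probit selection. The second part excludes samples consisting of almost unanimous observations. Under (A), it holds for every fixed window and large $p$; see the proof of Corollary 1. The constants in the first two theorems depend only on $d$, $B$ and $\kappa$.

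**Theorem 1** *(Equivalence of ensembles). Under (A) and (B), there is a number $t$ with $|t|\le C$ such that, for every node $j$ and every function $f$ with $|f|\le1$ that depends on at most $r$ coordinates, not including $j$,*

$$\big|\mathrm E\big[f(X)\{X_j-\sigma(\eta_j(X)+t)\}\big]\big|\le C\Big(\sqrt{\frac wp}+\frac rp\Big).$$

**Theorem 2** *(Parameter and structure estimation). Assume (A) and (B), and let*

$$C_0\Big(\sqrt{\frac{\log p}{n}}+\sqrt{\frac wp}\Big)\le\lambda\le c_0 .$$

*With probability at least $1-2/p$, both estimators exist, and*

$$\text{JOSE:}\quad \frac1p\|\Delta\|_1\le C\lambda,\qquad\qquad \text{NS:}\quad\max_j\sum_k|\Delta_{jk}|\le C\lambda .$$

*Let $\theta_{\min}=\min_{j\sim k}|\theta^0_{jk}|$, and threshold the estimates at $\theta_{\min}/2$. On the same event, JOSE misclassifies at most $C\lambda p/\theta_{\min}$ pairs, and NS recovers $G$ exactly if $C\lambda<\theta_{\min}/2$.*

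In particular, if $w=o(p)$ and $\theta_{\min}$ is bounded below, then $O(\log p)$ retained observations suffice for exact recovery. This is the order known without selection (Lokhov et al., 2018; Wu et al., 2019).

When $W\equiv1$, the proof gives Theorem 2 without the term $\sqrt{w/p}$, on every graph of bounded degree. The failure in the next theorem is therefore caused by the filter.

**Theorem 3** *(Inconsistency). Fix $d$, $c>0$, and a window $[a,b]\subsetneq[0,1]$ with $a<b$. There are constants $g,B,e_0>0$ with the following property. For any sequence of graphs with $p\to\infty$ nodes, maximum degree at most $d$ and cutwidth at least $cp$, there are Ising models on these graphs, satisfying (A) and with all edge weights at least $g$, such that whenever $n\to\infty$, with probability tending to 1,*

$$\frac1p\|\Delta\|_1\ge e_0\quad\text{and}\quad\|\Delta\|_{\rm op}\ge e_0$$

*for both estimators and simultaneously for all $\lambda\ge0$.*

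**Corollary 1** *(Characterization). Fix a window as in Theorem 3 and a sequence $G_p$ of graphs of bounded degree. For either estimator, the following are equivalent.*

1. *For every uniformly bounded sequence of parameters with graphs $G_p$, there are sample sizes $n\to\infty$ and tuning parameters for which $\|\Delta\|_1/p\to0$ in probability.*
2. *$w(G_p)=o(p)$.*
3. *For all $c,h>0$, only finitely many $G_p$ contain an $h$-expander with at least $cp$ nodes as a subgraph.*

*When these hold, any sample sizes with $n/\log p\to\infty$ suffice.*

Finally, the term $\sqrt{w/p}$ in Theorem 2 cannot be removed by more data or better tuning.

**Theorem 4** *(Sharpness). Let $G$ be the periodic $L\times L'$ lattice, where $L\le L'$ are even, $p=LL'\to\infty$ and $L/\log p\to\infty$. There are models on $G$ and windows centered at $1/2$, satisfying (A) and (B) with absolute constants, such that for any $n\ge p$, with probability tending to 1,*

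$$\frac1p\|\Delta\|_1\ge c\sqrt{\frac wp}$$

*for both estimators and all $\lambda\ge0$. Here $c>0$ is an absolute constant.*

## 4 Examples

The first three examples include the bounded-degree networks simulated by Guo et al. (2010). The bounds on $w$ follow by ordering the nodes recursively along balanced separators.

**Example 1: Chains and Trees.** A chain has $w=1$, so selection does not change the rate in Theorem 2 as long as $n\le p\log p$. A tree of bounded degree has $w=O(\log p)$, and the same is true for $n\le p$.

**Example 2: Lattices.** Square lattices, and all planar graphs of bounded degree, have $w=O(\sqrt p)$ (Lipton and Tarjan, 1979). The selection term is then $O(p^{-1/4})$, including at critical points and under phase coexistence. By Theorem 4, this is the exact worst-case order on the periodic square lattice.

**Example 3: Nearest-neighbor Networks.** Mutual nearest-neighbor graphs in the plane, with a fixed number of neighbors, also have $w=O(\sqrt p)$, by the separator theorem of Miller et al. (1997).

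**Example 4: Random Regular Networks.** A random regular graph of degree at least three is an expander with probability tending to 1, so Theorem 3 applies. An expander on any fixed fraction of the nodes has the same effect.

## 5 Discussion

The results distinguish two ways in which a network can meet a constraint on its sum. If it has small cuts, different regions can be in different phases, and a single shift of the main effects describes the retained observations. A strongly coupled expander must change phase as a whole. The remaining nodes then compensate together, and the estimator reads this as interaction between them.

The theory is asymptotic and does not certify or refute the Senate analysis at $p=100$. Scale-free networks are not covered, because their degrees are unbounded. Exact recovery is proved for NS, while the guarantee for JOSE is averaged over nodes. Theorem 3 concerns the ℓ₁ and operator norms, and we do not determine on which graphs of linear cutwidth thresholding can still recover the edges. The windows in Theorem 4 depend on $p$.

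## Appendix I: Main Propositions and Proofs of Theorems

Each theorem rests on one proposition. We state the four propositions here and deduce the theorems; the propositions are proved in Appendix II. Unnumbered constants $c,C$ may change from line to line.

For $0<S(x)<p$, define

$$R(x)=\sum_j(1-x_j)e^{\eta_j(x)},\qquad \tau(x)=\log\frac{S(x)}{R(x)} .$$

The quantity $\tau$ is the insertion estimate of the chemical potential (Widom, 1963). It measures the shift of the main effects seen within a single observation. The idea that a conditioned model has such a shift, possibly random, is classical (Georgii, 1979). The main step here is to bound its fluctuations by the cutwidth.

**Proposition 1** *(Concentration of the shift). Assume (A) and (B), and suppose that $W$ vanishes outside $[\kappa p,(1-\kappa)p]$. Then $|\tau|\le C$ on the support of $\nu$, and*
$$\mathrm E|\tau-\mathrm E\tau|\le C\sqrt{w/p}.$$

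**Proposition 2** *(From scores to errors). Assume (A). Let $\Theta^*=\Theta^0+tI$ and $r_j=X_j-\sigma(\eta_j+t)$. Suppose that $|\widehat{\mathrm E}\,r_j|\le\zeta$ and $|\widehat{\mathrm E}\,r_jX_k|\le\zeta$ for all $j\ne k$. If $C\zeta\le\lambda\le c$, then for all $j$ and all $\vartheta\in\mathbb R^p$,*

$$F_j(\vartheta)-F_j(\theta_j^*)\ge\frac\lambda4\|\vartheta-\theta^*_j\|_1-C\lambda^2 .\tag{2}$$

*The constants depend only on $d$, $B$ and a bound on $|t|$.*

**Proposition 3** *(Small expanders). Given $d$ and $c,\epsilon>0$, there are $c_1,h>0$ such that, for large $p$, every graph with $p$ nodes, maximum degree at most $d$ and cutwidth at least $cp$ contains an $h$-expander with between $c_1p$ and $\epsilon p$ nodes.*

**Proposition 4** *(Scores on the periodic lattice). There are absolute constants $\beta\ge1$ and $c>0$ with the following property. For the lattices of Theorem 4 and large $p$, there exist:*

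- *signs $y_j=\pm1$ such that $Y=\{j:y_j=1\}$ has at least $p/2$ elements,*
- *a window $\{|2S-p|\le\ell\}$ with $\ell=o(p)$, and*
- *a number $\Lambda\ge c\sqrt{L/p}$,*

*such that, with $\xi_j=2X_j-1$, the model $\mu\propto\exp(\beta\sum_{\{j,k\}:j\sim k}y_jy_k\xi_j\xi_k)$ and the scores $\psi_{jk}=\mathrm E[\{X_j-\sigma(\eta_j)\}\xi_k]$ satisfy*

$$\operatorname*{ave}_{j\ne k\in Y}\psi_{jk}\le-4\Lambda,\qquad\Big|\operatorname*{ave}_{j\sim k}y_jy_k\psi_{jk}\Big|\le\Lambda .\tag{3}$$

*Both averages are over ordered pairs.*

**Proof of Theorem 1.** Setting $W$ to zero outside $[\kappa p,(1-\kappa)p]$ preserves log-concavity and changes $\nu$ by at most $p^{-1/2}$ in total variation. We may therefore assume that Proposition 1 applies. Put $t=\mathrm E\tau$.

Let $A$ consist of $j$, its neighbors, and the coordinates on which $f$ depends. For $l\notin A$,

$$\mathrm E\big[fX_j(1-X_l)e^{\eta_l}/S\big]=\mathrm E\big[f(1-X_j)X_le^{\eta_j}/S\big].\tag{4}$$

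To see this, take $x$ with $x_j=x_l=0$. The configuration obtained by setting $x_j=1$ contributes to the left side, and the one obtained by setting $x_l=1$ contributes to the right side. Up to normalization, both contributions equal
$$W(S(x)+1)\,e^{H(x)+\eta_j(x)+\eta_l(x)}f(x)/(S(x)+1).$$

Sum (4) over $l\notin A$. Since $S\ge\kappa p$, we obtain

$$\mathrm E[fX_je^{-\tau}]=\mathrm E[f(1-X_j)e^{\eta_j}]+O(|A|/p).$$

By Proposition 1, replacing $\tau$ with $t$ costs $O(\sqrt{w/p})$. Now apply the resulting identity with $fe^t/(1+e^{\eta_j+t})$ in place of $f$. This function is bounded and depends only on $A\setminus\{j\}$. The theorem follows, because $X_j(1-u)-(1-X_j)u=X_j-u$ for $u=\sigma(\eta_j+t)$. □

**Proof of Theorem 2.** Apply Theorem 1 with $f=1$ and $f=X_k$. The $p^2$ variables $r_j$ and $r_jX_k$ lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-2/p$, the hypothesis of Proposition 2 holds with
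$$\zeta=\sqrt{6(\log p)/n}+C\sqrt{w/p}.$$

Inequality (2) shows that both criteria are coercive, so minimizers exist. For NS, the left side of (2) is nonpositive at $\widehat\theta_j$ for each $j$. For JOSE, its sum over $j$ is nonpositive, because $\Theta^*$ is symmetric. This gives the two error bounds. A misclassified pair has $|\Delta_{jk}|\ge\theta_{\min}/2$, which gives the remaining claims. □

**Proof of Theorem 3.** Exchanging 0 and 1 leaves the true and estimated interactions unchanged, so we may assume $b<1$. By Proposition 3, $G$ contains an $h$-expander $\Gamma$ on a node set $U$ of size $m$, where
$$c_1p\le m\le\tfrac12\min(b,1-b)\,p.$$
Let $V$ be the complement of $U$, and let $S_U,S_V$ be the corresponding partial sums.

*Step 1: a model with two phases.* Put $A=20p/m$ and $s_*=\lfloor bp\rfloor$. Let $\partial(x)=\sum_{\{j,k\}\in\Gamma}(x_j-x_k)^2$, and take

$$H(x)=-K\partial(x)+g\sum_{\{j,k\}\in G}x_jx_k+AS(x)+uS_U(x).$$

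Here $K\ge20/(c_1h)$ and $0<g\le1/d$ are constants to be fixed later, and $|u|\le A$. This model has graph $G$, bounded parameters, and edge weights at least $g$.

The window contains a configuration with $S=s_*$ that vanishes on $U$, and another with $S=s_*$ that equals one on $U$. Comparison with the heavier of the two gives $\nu(x)\le e^{p-D(x)}$ for $x$ in the window, where

$$D(x)=K\partial(x)+A\{s_*-S(x)\}+\{\max(0,um)-uS_U(x)\}.$$

All three terms are nonnegative, and $\nu(D>2p)\le(2/e)^p$. When $D\le2p$, we have

$$s_*-m/10\le S\le s_*,\qquad\min(S_U,m-S_U)\le m/10,$$

where the second bound uses expansion. In addition, $S_U\ge0.9m$ if $u=A$, and $S_U\le0.1m$ if $u=-A$. By continuity, we can choose $u$ so that $\nu(S_U>m/2)=1/2$.

Each of the events $\{S_V\ge s_*-0.2m\}$ and $\{S_V\le s_*-0.9m\}$ then has probability $1/2-o(1)$. Since $n\to\infty$, the sample variance of $S_V$ is at least $m^2/9$ with probability tending to 1. We work on this event, which does not involve $\lambda$.

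*Step 2: the optimality conditions.* Suppose that one of the two claimed bounds fails, with $e_0\le1$. Then $\|\Delta x\|_1\le e_0p$ for every $x\in\{0,1\}^p$. Taking $x=(1,\dots,1)$ gives, for large $K$,
$$\sum_{j\ne k}|\widehat\theta_{jk}|\ge2Km-p\ge Km.$$
Comparing the criterion with its value $p\log2$ at zero yields $\lambda\le1/(Kc_1)$.

Summing (1) over pairs in $V$ and bounding the diagonal terms gives

$$\widehat{\mathrm E}\Big[S_V\sum_{j\in V}\widehat r_j\Big]\le\lambda p^2+p .$$

The left side is a sample covariance, since $\widehat{\mathrm E}\,\widehat r_j=0$. Moreover, $\sum_{j\in V}\sigma(\widehat\eta_j)$ always lies within $(e_0+gd)p$ of the constant $\sum_{j\in V}\sigma(\widehat\theta_{jj})$. Hence the left side is at least $m^2/9-(e_0+gd)p^2$, and

$$\frac{c_1^2}{9}\le\frac1{Kc_1}+e_0+gd+\frac1p .$$

This is false for large $p$ if $K$ is a large enough constant and $e_0,g$ are small enough constants. □

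**Proof of Corollary 1.** A graph containing an $h$-expander on $m$ nodes has $w\ge h\lfloor m/2\rfloor$. Together with Proposition 3, this shows that statements 2 and 3 are equivalent. Theorem 3, applied along a subsequence, shows that 1 implies 2.

For the converse, Theorem 2 applies once (B) is checked. Let $Z_s=\sum_{S(x)=s}e^{H(x)}$. By identity (5) below with $\phi=1$, the ratio $Z_{s+1}/Z_s$ is within a factor $e^{(d+1)B}$ of $(p-s)/(s+1)$. Choose $\kappa<\frac12\min(b,1-a)$ so small that, for large $p$, this ratio is at least $2$ for $s\le2\kappa p$ and at most $1/2$ for $s\ge(1-2\kappa)p$. Then $\nu$ gives exponentially small mass to sums outside $[\kappa p,(1-\kappa)p]$. □

**Proof of Theorem 4.** Use the model and window of Proposition 4. The edge weights are $\theta^0_{jk}=4\beta y_jy_k$, so (A) holds with $B=8\beta$, and (B) holds with $\kappa=1/4$. Ordering the lattice column by column gives $w\le2L+2$.

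Put $r_j=X_j-\sigma(\eta_j)$ and $\zeta=\sqrt{6(\log p)/n}=o(\Lambda)$. The symmetry $x\mapsto1-x$ gives $\mathrm E\,r_j=0$. With probability at least $1-2/p$, all the averages $\widehat{\mathrm E}\,r_j$ and $\widehat{\mathrm E}\,r_j\xi_k$ are within $\zeta$ of their means.

Let $e_j=\sum_k|\Delta_{jk}|$ and $\bar e=\|\Delta\|_1/p$. We may assume $\bar e\le1$. The function $\widehat\eta_j-\eta_j$ has oscillation at most $e_j$. It cannot be everywhere above $C\zeta$ or everywhere below $-C\zeta$, because $\eta_j$ is bounded, $\widehat{\mathrm E}\,\widehat r_j=0$ and $|\widehat{\mathrm E}\,r_j|\le\zeta$. Thus $|\widehat\eta_j-\eta_j|\le e_j+C\zeta$.

Consequently $\widehat\psi_{jk}=\widehat{\mathrm E}\,\widehat r_j\xi_k$ satisfies $|\widehat\psi_{jk}-\psi_{jk}|\le e_j+C\zeta$. By (1),
$$\widehat\psi_{jk}+\widehat\psi_{kj}=2\lambda(z_{jk}+z_{kj}).$$
Averaging over pairs in $Y$ and using (3), we get

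$$2\lambda\ge4\Lambda-2\bar e-C\zeta .$$

Among the $4p$ ordered adjacent pairs, at most $\bar ep/(4\beta)$ have $z_{jk}\ne y_jy_k$. So the average of $y_jy_kz_{jk}$ over these pairs is at least $1/2$, and the second part of (3) gives

$$\lambda\le\Lambda+\bar e+C\zeta .$$

Together these imply $4\bar e\ge2\Lambda-C\zeta$, which proves the theorem. □

## Appendix II: Proofs of Propositions

Recall that $Z_s=\sum_{S(x)=s}e^{H(x)}$. The first lemma shows that this sequence is log-concave up to a factor determined by the cutwidth. Its proof adapts the path-switching argument of enumerative combinatorics (Gessel and Viennot, 1985).

**Lemma 1** *Under (A), if $0\le k\le u-v$, then $Z_uZ_v\le e^{Bw}Z_{u-k}Z_{v+k}$.*

**Proof of Lemma 1:** Number the nodes in an order attaining the cutwidth. Let $S(x)=u$ and $S(y)=v$. The partial sums $\sum_{j\le l}(x_j-y_j)$ go from $0$ to $u-v$ in steps of size at most one. Let $l\ge0$ be the first index at which they equal $k$, and exchange the first $l$ coordinates of $x$ and $y$.

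The new pair has sums $u-k$ and $v+k$. The map is injective, because $l$ is the first index at which the partial sums of the new pair equal $-k$. The total $H(x)+H(y)$ changes by
$$-\sum_{i\le l<j}\theta^0_{ij}(x_i-y_i)(x_j-y_j),$$
which is at most $Bw$ in absolute value. Summing over pairs proves the lemma. □

**Lemma 2** *Assume (A), and let $Z_s(u)=\sum_{S(x)=s}e^{H(x)-u\tau(x)}$. For integers $s\in[\kappa p,(1-\kappa)p]$ and $|k|\le\kappa p/2$,*
$$Z_s(k)=Z_{s+k}\exp\{O(k^2/p)\}.$$

**Proof of Lemma 2:** Let $y^{(j)}$ be $y$ with its $j$th coordinate set to zero. Counting pairs of configurations that differ in one coordinate gives, for any function $\phi$,

$$\sum_{S(x)=s}e^{H(x)}R(x)\phi(x)=\sum_{S(y)=s+1}e^{H(y)}\sum_{j:y_j=1}\phi(y^{(j)}).\tag{5}$$

For sums in $[\kappa p/2,(1-\kappa/2)p]$, both $S$ and $R$ lie between $cp$ and $Cp$. Changing one coordinate alters at most $d+1$ terms of $R$. Hence, in this range, $\tau$ is bounded and changes by $O(1/p)$ when one coordinate changes.

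Take $\phi=e^{-u\tau}$ in (5) and use $R=Se^{-\tau}$. This gives

$$Z_s(u+1)=Z_{s+1}(u)\exp\{O((1+|u|)/p)\}$$

for every real $u$, whenever $s$ and $s+1$ are in that range. Apply this $|k|$ times, increasing $s$ if $k>0$ and decreasing it if $k<0$. □

**Proof of Proposition 1:** Boundedness of $\tau$ was shown above. Let $k=\lceil\sqrt{wp}\rceil$. If $k>\kappa p/2$, the claim follows from boundedness, so assume otherwise.

Let $\tau,\tau'$ be independent copies under $\nu$, and put $\mathcal Z=\sum_sW(s)Z_s$. By Lemma 2,

$$\mathrm E\,e^{k(\tau'-\tau)}\le\frac{e^{Ck^2/p}}{\mathcal Z^2}\sum_{s,s'}W(s)W(s')Z_{s+k}Z_{s'-k}.$$

We split the sum into two parts.

- If $s'-s>k$, then $W(s)W(s')\le W(s+k)W(s'-k)$ by (B). These terms sum to at most $\mathcal Z^2$.
- If $s'-s\le k$, then Lemma 1 applies with $u=s+k$ and $v=s'-k$, and gives $Z_{s+k}Z_{s'-k}\le e^{Bw}Z_sZ_{s'}$. These terms sum to at most $e^{Bw}\mathcal Z^2$.

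By symmetry and Jensen's inequality,

$$\exp(k\,\mathrm E|\tau-\tau'|)\le2e^{Ck^2/p}(1+e^{Bw})\le e^{Cw}.$$

Therefore $\mathrm E|\tau-\mathrm E\tau|\le\mathrm E|\tau-\tau'|\le Cw/k\le C\sqrt{w/p}$. □

**Proof of Proposition 2:** Fix $j$, and put

$$\delta=\vartheta-\theta_j^*,\qquad u=\delta_j+\sum_{k\ne j}\delta_kX_k,\qquad\alpha=\sum_{k\ne j}|\delta_k|,\qquad m=\widehat{\mathrm E}|u| .$$

Then $|\delta_j|\le m+\alpha$, so $\|\delta\|_1\le m+2\alpha$.

All the values $\sigma(\eta_k+t)$ lie in $[c_2,1-c_2]$ for a constant $c_2>0$. Since $\zeta$ is small,
$$\widehat{\mathrm E}\,r_kX_k\ge c_2\,\widehat{\mathrm E}X_k\ge c_2(c_2-\zeta)\ge c_2^2/2.$$
For $k\ne j$, the average $\widehat{\mathrm E}\,r_ku$ is at most $m$ in absolute value, and differs from $\delta_k\widehat{\mathrm E}\,r_kX_k$ by at most $\zeta\|\delta\|_1$. It follows that $|\delta_k|\le C(m+\zeta\alpha)$. The penalty therefore increases by at least

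$$\lambda\Big(\alpha-2\sum_{k\sim j}|\delta_k|\Big)\ge\lambda(\alpha-Cm-C\zeta\alpha).$$

For bounded $\eta$ and all real $u$,

$$\log(1+e^{\eta+u})-\log(1+e^\eta)-\sigma(\eta)u\ge c\,\frac{u^2}{1+|u|}.$$

The right side is convex in $|u|$. By Jensen's inequality, the logistic loss increases by at least $cm^2/(1+m)-\zeta(m+2\alpha)$. Adding the two bounds and using $C\zeta\le\lambda\le c$, we obtain

$$F_j(\vartheta)-F_j(\theta^*_j)\ge\frac\lambda2(\alpha+m)+\frac{cm^2}{1+m}-C\lambda m .$$

The last two terms together are at least $-C\lambda^2$ when $m\le1$. They are nonnegative when $m>1$, provided $\lambda$ is small enough. This proves (2). □

**Proof of Proposition 3:** The first step is the standard extraction of an expander by repeated cutting; compare Böttcher et al. (2010). The second step reduces its size.

*Step 1.* Consider a graph with at most $p$ nodes, maximum degree at most $d$ and cutwidth at least $cp$. Put $c'=c/d$ and $h'=c/\{3+3\log_2(1/c')\}$. We claim that it contains an $h'$-expander with at least $c'p$ nodes.

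Otherwise, repeatedly split each part having at least $c'p$ nodes along a cut with fewer than $h'$ edges per node of the smaller side. A node is on the smaller side at most $1+\log_2(1/c')$ times, so at most $cp/3$ edges are cut in total. Listing the final parts consecutively shows that the cutwidth is at most $cp/3+dc'p/2<cp$, a contradiction.

*Step 2.* Work inside this expander, which has $m\ge c'p$ nodes, and fix a large integer $r$. For large $p$, every ball of radius $r$ has at least $(1+h'/d)^r$ nodes. Choose a maximal set of centers at mutual distances greater than $2r$. Their number $N$ is at most $m(1+h'/d)^{-r}$. Assign each node $v$ to a center, joined to it by a path $P_v$ of length at most $2r$. Each center receives a bounded number of nodes.

Call a set of centers *balanced* if between $m/3$ and $2m/3$ nodes are assigned to it. At least $h'm/3$ edges leave the set of these nodes. Mark each edge independently with probability $r^{-2}$. By Chernoff's bound, the probability that some balanced set has fewer than $h'm/(6r^2)$ marked leaving edges is at most
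$$2^N\exp\{-h'm/(24r^2)\},$$
which tends to zero if $r$ is large. By Markov's inequality, with probability at least $1/2$ at most $dm/r^2$ edges are marked. Fix a marking with both properties.

Let $G'$ consist of the centers, the marked edges $\{u,v\}$, and their paths $P_u,P_v$. It has at most $N+(4r+2)dm/r^2$ nodes, which is at most $\epsilon p$ for large $r$.

Every ordering of $G'$ has an initial segment whose centers form a balanced set. Each marked edge leaving the nodes assigned to this set gives a walk in $G'$, of length at most $4r+1$, from a center inside the segment to a center outside it. Any edge lies on a number of these walks that is bounded in terms of $d$ and $r$. Hence $w(G')\ge c''p$ for a constant $c''>0$. Applying Step 1 to $G'$ completes the proof. □

The last construction makes an interface between two phases more costly than a uniform shift within one phase. This competition between surface and bulk costs is familiar from droplet formation (Biskup et al., 2002).

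We use two published facts about the measure $\mu(\omega)\propto\exp(\beta\sum_{\{j,k\}:j\sim k}\omega_j\omega_k)$, with $\omega_j=\pm1$, on a periodic lattice with even sides.

**(F1)** *Gaussian domination* (Fröhlich et al., 1976). Orient the edges arbitrarily. For any real coefficients $c_{jk}$, one for each edge,
$$\mathrm E_\mu\exp\Big\{\sum c_{jk}(\omega_j-\omega_k)\Big\}\le\exp\Big\{\frac1{2\beta}\sum c_{jk}^2\Big\}.$$

**(F2)** For any set $F$ of edges, the probability that the spins disagree across every edge of $F$ is at most $(2e^{-2\beta})^{|F|}$. Indeed, such edges are closed in the random-cluster coupling, and each edge is closed with conditional probability at most $2e^{-2\beta}$ given the others (Grimmett, 2006, Chapters 1 and 3).

**Lemma 3** *Let $\beta$ be a large enough constant and $\delta=e^{-6\beta}$. With $\mu$-probability at least $1-2pe^{-L}-e^{-\delta L/2}$, all but at most $\delta p$ spins are equal.*

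**Proof of Lemma 3:** This is a Peierls argument. A contour $\gamma$ is a connected component of the dual edges that separate unequal spins. It has at least four edges, and there are at most $pC^i$ possible contours with $i$ edges, for an absolute constant $C$. By (F2), a contour with at least $L$ edges occurs with probability at most $2pe^{-L}$.

A shorter contour cannot wind around the lattice, so it is the boundary of a set of at most $|\gamma|^2$ nodes. If all contours are short, flipping these sets in turn makes the configuration constant. It therefore suffices to bound $Q=\sum|\gamma|^2$, where the sum is over the short contours present.

Distinct contours of a configuration share no edges. Expanding the product over contours and using (F2) gives

$$\log\mathrm E_\mu e^{Q/L}\le\sum_{4\le i<L}pC^i(e^{i^2/L}-1)(2e^{-2\beta})^i\le\frac pL\sum_{i\ge4}i^2(2eCe^{-2\beta})^i\le\frac{\delta p}{2L}.$$

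Thus $\mu(Q>\delta p)\le e^{-\delta p/(2L)}\le e^{-\delta L/2}$, since $p\ge L^2$. □

**Proof of Proposition 4:** Fix a large $\beta$, and put $\delta=e^{-6\beta}$ and $q=\sigma'(8\beta)\ge e^{-8\beta}/4$. Choose $\epsilon>0$ so that $\epsilon p$ is an even integer and
$$J:=\beta\epsilon^2p/8\sim\delta L/4.$$
Then $\epsilon\asymp\sqrt{L/p}\to0$ and $J/\log p\to\infty$.

*Step 1: the signs.* Number the nodes along a Hamiltonian path, and set

$$y_j=2\big\{\lfloor j(1+\epsilon)/2\rfloor-\lfloor(j-1)(1+\epsilon)/2\rfloor\big\}-1 .$$

The partial sums of $y_j-\epsilon$ lie in $(-2,0]$, and the full sum is zero. In particular, $|Y|=(1+\epsilon)p/2$.

The spins $\omega_j=y_j\xi_j$ have the ferromagnetic law above. Write

$$T=2S-p=\epsilon pM+N,\qquad M=\frac1p\sum_j\omega_j,\qquad N=\sum_j(y_j-\epsilon)\omega_j .$$

Summation by parts gives $N=\sum_{j<p}c_j(\omega_j-\omega_{j+1})$ with $|c_j|\le2$. By (F1) and Chernoff's bound,

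$$\mu(\pm N\ge v\epsilon p)\le e^{-v^2J}\qquad(v>0).\tag{6}$$

*Step 2: a typical event.* Let $u_j=\sum_{k\sim j}\omega_k$, so that $\eta_j=2\beta y_ju_j$. Let $a_j=(1-X_j)\sigma(\eta_j)$. Its conditional mean under $\mu$, given the other variables, is $\sigma'(\eta_j)$. Let $\mathcal A$ be the event that all but at most $\delta p$ of the $\omega_j$ are equal and

$$\Big|\sum_{j\in Y}\{a_j-\sigma'(\eta_j)\}\Big|\le\delta^2p,\qquad\Big|\sum_j\{a_j-\sigma'(\eta_j)\}y_ju_j\Big|\le\delta^2p .$$

The lattice is bipartite, and the spins of either class are independent given the other class. Hoeffding's inequality, applied to each class, shows that these two bounds fail with probability exponentially small in $p$. Together with Lemma 3, this gives $\mu(\mathcal A^c)\le e^{-J}$ for large $p$.

*Step 3: the window.* Let $P(\ell)=\mu(|T|\le\ell)$, and note that $T$ is even. On $\mathcal A$ we have $|M|\ge3/4$. Hence (6) gives

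$$P(\epsilon p/2)\le3e^{-J/16},\qquad P(2\epsilon p)\ge1/2 .$$

Let $\ell_0$ be the least even integer with $P(\ell_0)>3e^{-J/16}$, so that $\ell_0>\epsilon p/2$. The product of the ratios $P(\ell-2)/P(\ell)$ over even $\ell\in[\ell_0,2\epsilon p]$ is at most $6e^{-J/16}$, and it has at most $\epsilon p$ factors. For large $p$, one factor is therefore at most
$$\exp\{-J/(20\epsilon p)\}=e^{-\beta\epsilon/160}.$$
Use the corresponding $\ell$ for the window. Its boundary mass satisfies
$$\rho:=\nu(|T|=\ell)\ge c\epsilon.$$

By symmetry, $\mu(T=\ell)=\rho P(\ell)/2\ge c\epsilon e^{-J/16}$. On the other hand, (6) gives $\mu(T=\ell,\,M<0)\le e^{-J/4}$. Since $J/\log p\to\infty$,

$$\mu(\mathcal A\cap\{M>0\}\mid T=\ell)\to1.\tag{7}$$

*Step 4: the scores.* Fix $j\ne k$ and condition on all the variables except $X_j$. If the window allows both values of $X_j$, the contribution to $\psi_{jk}$ is zero. The remaining cases are $\{T=\ell,X_j=0\}$ and $\{T=-\ell,X_j=1\}$, and these contribute equally by symmetry. Therefore

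$$\psi_{jk}=-\rho\,\mathrm E(a_j\xi_k\mid T=\ell).\tag{8}$$

On $\mathcal A\cap\{M>0\}$, the average of $a_j$ over $Y$ is at least $q-2\delta^2$. The average of $\xi_k=\omega_k$ over $Y$ is at least $1-4\delta$. Omitting the pairs $j=k$ changes the average of $a_j\xi_k$ by $O(1/p)$. For large $\beta$ and then large $p$, (7) and (8) give
$$\operatorname*{ave}_{j\ne k\in Y}\psi_{jk}\le-\rho q/2.$$

For adjacent pairs, (8) gives

$$\operatorname*{ave}_{j\sim k}y_jy_k\psi_{jk}=-\frac{\rho}{4p}\,\mathrm E\Big(\sum_ja_jy_ju_j\,\Big|\,T=\ell\Big).$$

On $\mathcal A\cap\{M>0\}$, we have $u_j=4$ at all but at most $4\delta p$ nodes. Also $|u\,\sigma'(2\beta u)|\le4e^{-4\beta}$ for $u\in\{0,\pm2,\pm4\}$. Since $\sum_jy_j=\epsilon p$, it follows that

$$\frac1p\Big|\sum_ja_jy_ju_j\Big|\le4q\epsilon+32\delta e^{-4\beta}+\delta^2\le33e^{-10\beta}+o(1).$$

By (7), the average over adjacent pairs is at most $\rho q/8$ in absolute value, for large $\beta$ and then large $p$. Thus (3) holds with $\Lambda=\rho q/8\ge c\sqrt{L/p}$. □
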